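# THE GAP BETWEEN THE JACOBI AND RICCATI CONDITIONS IN THE GENERALIZED PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zeidan's sufficient condition for Hamiltonians with Lipschitz gradient requires one matrix function to satisfy the Riccati inequalities of all the generalized Hessians along an extremal. We determine how much stronger this is than the absence of conjugate points for each measurable selection of them. Suppose the generalized Hessian has the form $M_0+C^T\mathcal KC$, where $M_0$ is convex in the momentum and $\mathcal K$ is a compact convex set of positive semidefinite $d\times d$ matrices. Then Zeidan's condition holds if no conjugate point appears when $\mathcal K$ is multiplied by the squared Gaussian type 2 constant of an associated norm. If the nonsmoothness involves only the state, a cotype 2 constant suffices. Both factors are optimal whenever $\mathcal K$ is the generalized Hessian of a convex function and contains a positive definite matrix. The best factor depending only on $d$ is $1+2(d-1)/\pi$.

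*Key words and phrases.* Generalized problem of Bolza, Jacobi condition, Riccati inequality, generalized Hessian, canonical transformations, type and cotype.

**1. Introduction.** Let $L:[a,b]\times\mathbf R^n\times\mathbf R^n\to\mathbf R\cup\{+\infty\}$. We are concerned with the problem

$$\text{(P)}\qquad \text{minimize } J(x)=\int_a^bL(t,x(t),\dot x(t))\,dt,\qquad x(a)=A,\quad x(b)=B,$$

over absolutely continuous arcs, and with its Hamiltonian

$$H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}.$$

V. Zeidan [13] gave a sufficient condition for strong local optimality when $H$ is $C^{1+}$, that is, has a locally Lipschitz gradient in $(x,p)$. Her condition is a Riccati inequality, and its solution generates a canonical transformation which makes $H$ locally concave-convex. When $H$ is $C^2$ and $H_{pp}>0$, she proved that the condition is equivalent to that of Jacobi [13, Proposition 1]. Thus, for smooth regular problems, the Jacobi condition expresses hidden convexity.

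A $C^{1+}$ Hamiltonian has a set of Hessians at each time, and every measurable selection has its own Jacobi equation. It is natural to ask whether the absence of conjugate points for all these equations still yields a concave-convex Hamiltonian and, if not, how much more must be assumed.

We answer this under a structural hypothesis which covers the strengthened Legendre case and a standard class of control problems. The equivalence survives for $n=1$ and fails for every $n\ge2$. It is restored, in the direction that fails, by dilating the nonsmooth part of the Hessian, and the dilation needed is a type or cotype constant of a finite-dimensional normed space.

The relation between the Jacobi condition and Riccati inequalities was developed further by Clarke and Zeidan [4]. For a single linear Hamiltonian system it is classical, even without controllability [9]. Agrachev and Motta [1] study conjugate points of piecewise regular extremals, where smoothness is lost only at finitely many times. The closest quantitative results known to us concern discrete-time switching systems, where ellipsoidal approximation bounds the conservatism of quadratic Lyapunov and storage functions [2, 8]. In our setting that method leads to the factor $d$, which is not optimal for any $d\ge2$.

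Our upper bound combines a minimax argument with Gaussian averaging. This device comes from the theorems of Kwapień [6] and Maurey [7] (see [12]). Bhattiprolu, Lee and Naor [3] have related type 2 to relaxations of quadratic maximization problems. To apply the device we show that the failure of Zeidan's condition is witnessed by at most $n$ variations. For the lower bound we construct, from each violation of a type or cotype inequality, a problem of Bolza with the corresponding gap.

**2. Formulation of the question and main results.** Let $\hat z=(\hat x,\hat p)$ be a $C^1$ solution of Hamilton's equations. Throughout, $H$ satisfies hypothesis $(\mathrm H_2)$ of [13]: near $\hat z$ it is $C^{1+}$, its gradient $H_z$ is continuous in $t$, and the generalized Jacobian $\partial_zH_z$ is upper semicontinuous in $(t,z)$. Put

$$\mathcal M(t)=\partial_zH_z(t,\hat z(t)).$$

This multifunction has compact graph and nonempty convex values. Its elements are symmetric matrices

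$$M=\begin{pmatrix}\alpha&\beta^T\\ \beta&\gamma\end{pmatrix},\qquad\gamma\ge0. \tag{2.1}$$

We write $S[u]=\langle Su,u\rangle$. For a symmetric matrix function $Q$ we set

$$R(Q,M)=\dot Q-Q\gamma Q+Q\beta+\beta^TQ-\alpha=\dot Q-(I,-Q)M(I,-Q)^T .$$

Condition (c) of [13, Theorem 1] is the following.

**(Z)** There is a symmetric $C^1$ function $Q$ with $R(Q,M)(t)>0$ for all $t\in[a,b]$ and all $M\in\mathcal M(t)$.

We first record what (Z) means geometrically. The proof is the computation of [13, §5], read in both directions. Consider canonical transformations $z=\Phi(t,Z)$, $Z=(X,P)$, defined near the extremal, such that $x$ depends only on $(t,X)$ and $\Phi,\Phi_Z,\Phi_{ZZ}$ are $C^1$. They preserve convexity in the momentum.

PROPOSITION 1. *Condition (Z) holds if and only if one of these transformations gives a Hamiltonian $H^*$ which is strongly concave in $X$, uniformly on a neighborhood of the transformed extremal $\hat Z$.*

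PROOF. The symplectic matrix $\Psi(t)=\Phi_Z(t,\hat Z(t))$ has the form

$$\Psi=\begin{pmatrix}G&0\\-QG&G^{-T}\end{pmatrix}$$

with $Q$ symmetric and $C^1$. Let $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$, so that $\Omega H_z(t,\Phi)=\Phi_t+\Phi_Z\Omega H^*_Z$. Differentiate this identity in $Z$ where possible, and take limits and convex hulls. The generalized Hessians of $H$ and $H^*$ along the extremal then correspond by

$$\Omega M\Psi=\dot\Psi+\Psi\Omega M^* .$$

Multiplying on the left by $(Q,I)$ and on the right by $(I,0)^T$ gives $\alpha^*=-G^TR(Q,M)G$. Hence strong concavity implies (Z).

Conversely, assume (Z) and take $x=\hat x+X$, $p=\hat p+P-QX$. Then every $\alpha^*$ is negative definite. By upper semicontinuity this holds uniformly near $\hat Z$, which gives strong concavity. Q.E.D.

DEFINITION. A bounded measurable function $M(\cdot)$ of the form (2.1) is *disconjugate* if, for each $c\in(a,b]$, every solution of

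$$\dot x=\beta x+\gamma p,\qquad-\dot p=\alpha x+\beta^Tp \tag{2.2}$$

with $x(a)=x(c)=0$ has $x\equiv0$ on $[a,c]$.

For $\gamma>0$ this is the usual absence of points conjugate to $a$. Our structural hypothesis is as follows.

**(H)** For almost all $t$,
$$\mathcal M(t)=M_0(t)+C(t)^T\mathcal K(t)C(t).$$
Here $M_0$ is bounded, measurable and of the form (2.1), with blocks $\alpha_0,\beta_0$ and $\gamma_0\ge0$. The $d\times2n$ matrix $C=(C_1,C_2)$ is bounded and measurable. The multifunction $\mathcal K$ is bounded and measurable, and its values are nonempty compact convex sets of positive semidefinite $d\times d$ matrices.

REMARK. If $\gamma>0$ for all $t$ and all $M\in\mathcal M(t)$, then (H) holds with $C=I_{2n}$ and $M_0=\operatorname{diag}(-\Lambda I,0)$ for large $\Lambda$.

Hypothesis (H) also holds for control problems with dynamics $\dot x=f(t,x)+\Gamma(t)u$, $u\in\mathbf R^d$, and running cost $\ell(t,x)+\phi^*(u)$. Here $f$ and $\ell$ are $C^2$, $\Gamma$ is continuous of rank $d$, and $\phi^*$ is proper, closed and strongly convex, with conjugate $\phi$. In this case

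$$H=\langle p,f\rangle-\ell+\phi(\Gamma^Tp), \tag{2.3}$$

$\mathcal K(t)$ is the generalized Hessian of $\phi$ at $\Gamma(t)^T\hat p(t)$, and $d$ is the number of controls.

For $\kappa\ge1$ we introduce the condition

**(J$_\kappa$)** For every measurable selection $K(\cdot)$ of $\mathcal K$, the function $M_0+\kappa C^TKC$ is disconjugate.

Thus (J$_1$) is the Jacobi condition for all measurable selections of $\mathcal M$. For (2.3), passing to (J$_\kappa$) amounts to dividing the curvature of the control cost by $\kappa$.

DEFINITION. To a nonempty compact convex set $\mathcal K$ of positive semidefinite matrices we attach a seminorm and its dual:

$$\|y\|^2=\max_{K\in\mathcal K}K[y],\qquad\|w\|_*=\sup\{\langle w,y\rangle:\|y\|\le1\}.$$

Let $g_1,g_2,\dots$ be independent standard Gaussian variables. We denote by $\tau(\mathcal K)$ and $\sigma(\mathcal K)$ the least numbers $\tau,\sigma\ge1$ such that

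$$\mathbb E\Big\|\sum g_jw_j\Big\|_*^2\le\tau\sum\|w_j\|_*^2,\qquad\sum\|y_j\|^2\le\sigma\,\mathbb E\Big\|\sum g_jy_j\Big\|^2$$

for all finite families $(w_j)$ and $(y_j)$.

These are the squared Gaussian type 2 constant of $\|\cdot\|_*$ and the squared Gaussian cotype 2 constant of $\|\cdot\|$. We also put

$$\vartheta_r=1+\frac2\pi(r-1).$$

The next theorem is proved in §5.

THEOREM 1. *Assume (H) and any one of the following:*

(i) *$\kappa\ge\tau(\mathcal K(t))$ for almost all $t$;*

(ii) *$\kappa\ge\vartheta_{\min(n,d)}$;*

(iii) *$C_2=0$ and $\kappa\ge\sigma(\mathcal K(t))$ for almost all $t$.*

*Then* (J$_\kappa$) $\Rightarrow$ (Z) $\Rightarrow$ (J$_1$).

The constants in (i) and (iii) are optimal for each individual singularity. Let $\phi:\mathbf R^d\to\mathbf R$ be convex and $C^{1+}$, with $\phi(0)=0$ and $\nabla\phi(0)=0$. We consider Hamiltonians

$$H(t,z)=\tfrac12M_0(t)[z]+\phi(C(t)z),\qquad0\le t\le3, \tag{2.4}$$

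where $M_0$ and $C$ are smooth, $\gamma_0\ge0$, and each $C(t)$ is either onto or zero. They satisfy $(\mathrm H_2)$. Along $\hat z=0$ they satisfy (H), with $\mathcal K$ equal to the generalized Hessian of $\phi$ at $0$. The corresponding Lagrangian is the conjugate of $H$ in $p$.

THEOREM 2. *Suppose that this set $\mathcal K$ contains a positive definite matrix.*

(i) *If $1\le\kappa<\tau(\mathcal K)$, there is a Hamiltonian (2.4) with $n=2d$ and $C_1=0$ for which* (J$_\kappa$) *holds and* (Z) *fails.*

(ii) *If $1\le\kappa<\sigma(\mathcal K)$, there is such a Hamiltonian with $n=d$ and $C_2=0$.*

*In both cases one can arrange $\gamma_0>0$, and in (i) one can instead arrange $\gamma_0=0$. If moreover $2\phi\le\|\cdot\|^2$, then $\hat x=0$ is the unique global minimizer of the corresponding problem (P) with $A=B=0$.*

COROLLARY. (a) *Let $\mathcal K$ be as in Theorem 2. Then* (J$_1$) *and* (Z) *are equivalent for all Hamiltonians satisfying (H) with $\mathcal K(t)\equiv\mathcal K$ if and only if $y\mapsto\max_{K\in\mathcal K}K[y]$ is a quadratic form.*

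(b) *Fix $d$. The least $\kappa\ge1$ for which (H) and* (J$_\kappa$) *imply* (Z) *in all state dimensions is $1+2(d-1)/\pi$.*

(c) *Under (H), conditions* (J$_1$) *and* (Z) *are equivalent when $n=1$. For every $n\ge2$ the equivalence can fail, even at a unique global minimizer satisfying the strengthened Legendre condition.*

Theorem 2 is proved in §6 and the Corollary in §7. We use the standard measurable selection theorems [10, Chapter 14]. We also use the minimax theorem [11]: a separately continuous convex-concave function on a product of convex sets satisfies $\min\sup=\sup\min$ when the set over which one minimizes is compact.

**3. The case of a single Hessian.** Part (a) of the next lemma belongs to the classical theory [9]. We include the proof because it also gives (b).

LEMMA 1. *Let $M$ and $M_k$ be bounded measurable functions of the form (2.1).*

(a) *$M$ is disconjugate if and only if $R(Q,M)\ge\varepsilon I$ a.e. for some symmetric Lipschitz $Q$ and some $\varepsilon>0$.*

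(b) *If $M_k\to M$ weak\* in $L^\infty$ and $M$ is disconjugate, then so is $M_k$ for large $k$.*

PROOF. Along solutions of (2.2),

$$\frac d{dt}\langle x,p+Qx\rangle=\gamma[p+Qx]+R(Q,M)[x]. \tag{3.1}$$

Integrating over $[a,c]$ proves the sufficiency in (a).

Now let $M$ be disconjugate. Let $(X,P)$ be the matrix solution of (2.2), with $\alpha$ replaced by $\alpha+\varepsilon I$, such that $X(a)=\varepsilon I$ and $P(a)=I$. If $X$ is invertible on $[a,b]$, then $Q=-PX^{-1}$ is symmetric and Lipschitz, and $R(Q,M)=\varepsilon I$.

Suppose that invertibility fails along a sequence $\varepsilon_k\downarrow0$. We obtain vector solutions with

$$x_k(a)=\varepsilon_kp_k(a)\ne0,\qquad x_k(c_k)=0.$$

Replace them by zero after $c_k$, and normalize so that $\int|x_k|^2=1$. By (3.1) with $Q=0$,

$$\int\gamma[p_k]+\varepsilon_k^{-1}|x_k(a)|^2=\int(\alpha+\varepsilon_kI)[x_k],$$

and the right side is bounded. Hence $x_k(a)\to0$, and $\gamma p_k$ and $\dot x_k$ are bounded in $L^2$. Along a subsequence, $c_k\to c$ and $x_k\to x$ uniformly. The limit satisfies $x(a)=0$, $x=0$ on $[c,b]$ and $\int|x|^2=1$. In particular $c>a$.

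On $[a,c_k]$ write $p_k=\Theta\pi_k+r_k$, where $\dot\Theta=-\beta^T\Theta$, $\Theta(a)=I$, and

$$-\dot r_k=(\alpha+\varepsilon_kI)x_k+\beta^Tr_k,\qquad r_k(a)=0.$$

The functions $r_k$ converge uniformly to some $r$. The subspaces

$$\Pi(s)=\{\pi:\gamma\Theta\pi=0\text{ a.e. on }[a,s]\}$$

decrease with $s$, and $\Pi(c)=\bigcap_{s<c}\Pi(s)$. Therefore $\Pi(s)=\Pi(c)$ for some $s<c$. Since $\gamma\Theta\pi_k$ is bounded in $L^2(a,s)$, the components of $\pi_k$ orthogonal to $\Pi(c)$ are bounded. Let $\pi$ be a cluster point of these components. Then $(x,\Theta\pi+r)$ solves (2.2) on $[a,c]$, contradicting disconjugacy. This proves (a).

For (b), fix $\varepsilon$ such that $X$ is invertible. The corresponding solutions for $M_k$ converge uniformly to $(X,P)$, by Gronwall's inequality, Ascoli's theorem and uniqueness. Their first components are therefore invertible for large $k$, and (a) applies. Q.E.D.

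Since $R(Q,M)$ decreases as $M$ increases, (J$_\kappa$) becomes stronger as $\kappa$ increases. Also (Z) implies (J$_1$), because the graph of $\mathcal M$ is compact.

We next introduce the accessory problem. For $\omega=(v,w)\in L^2([a,b];\mathbf R^n\times\mathbf R^d)$, let $x$ be the solution of

$$\dot x=\beta_0x+\gamma_0^{1/2}v+C_2^Tw,\qquad x(a)=0.$$

Let $V$ be the closed subspace on which $x(b)=0$. For a bounded, measurable, uniformly positive definite $d\times d$ matrix function $D$, define

$$q(\omega)=\int_a^b\big(|v|^2-\alpha_0[x]-2\langle w,C_1x\rangle\big)\,dt,\qquad F_D(\omega)=q(\omega)+\int_a^bD[w]\,dt.$$

LEMMA 2. *The function $M=M_0+C^TD^{-1}C$ is disconjugate if and only if $F_D(\omega)>0$ for all $\omega\in V$ with $x\not\equiv0$.*

PROOF. Suppose $M$ is disconjugate, and take $Q,\varepsilon$ from Lemma 1. For $\omega\in V$ set $p=-Qx$ and $z=(x,p)$. The integrand of $F_D$ equals

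$$|\gamma_0^{1/2}p-v|^2+|D^{-1/2}Cz-D^{1/2}w|^2+R(Q,M)[x]-\frac d{dt}Q[x].$$

Thus $F_D(\omega)\ge\varepsilon\int|x|^2$.

Conversely, let $z$ solve (2.2) with $x(a)=x(c)=0$. Put $v=\gamma_0^{1/2}p$ and $w=D^{-1}Cz$ on $[a,c]$, and $v=0$, $w=0$ afterwards. Then $\omega\in V$, and on $[a,c]$ the integrand of $F_D$ is $\frac d{dt}\langle x,p\rangle$. Hence $F_D(\omega)=0$, and positivity forces $x\equiv0$ on $[a,c]$. Q.E.D.

**4. Quadratic minorants of a norm. A Gaussian inequality.** In this section $\|\cdot\|$ is a norm on $\mathbf R^d$, and $\tau,\sigma$ are its constants as in §2. The estimates involving $\tau$ and $\sigma$ below are standard in the theory of 2-summing operators [12]. The estimate involving $\vartheta_r$ is elementary, and we claim no priority for it.

PROPOSITION 2. *Let $w_1,\dots,w_k$ span a space of dimension at most $r$, where $r\ge1$, and put*

$$\nu=\max\Big\{\sum_jD[w_j]:\ 0\le D[u]\le\|u\|_*^2\text{ for all }u\Big\}. \tag{4.1}$$

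*Then*

$$\mathbb E\Big\|\sum g_jw_j\Big\|_*^2\le\min(\tau,\vartheta_r)\,\nu, \tag{4.2}$$

*and, for all $y_1,\dots,y_k$,*

$$\sum\langle w_j,y_j\rangle\le\Big(\sigma\nu\,\mathbb E\Big\|\sum g_jy_j\Big\|^2\Big)^{1/2}. \tag{4.3}$$

PROOF. Let $W$ be the matrix with columns $w_j$. We claim that there are finitely many vectors $u_i$ with

$$WW^T\le\sum u_iu_i^T,\qquad\sum\|u_i\|_*^2\le\nu. \tag{4.4}$$

Otherwise $WW^T$ lies outside the closed convex set

$$\operatorname{co}\{uu^T:\|u\|_*^2\le\nu\}-\{S:S\ge0\}.$$

A strictly separating symmetric matrix $D$ is nonzero and positive semidefinite. If we normalize it by $\max_{\|u\|_*\le1}D[u]=1$, the separation reads $\sum D[w_j]>\nu$. This contradicts (4.1).

By (4.4), $W=(u_1\ u_2\ \cdots)\,\Xi$ for a contraction $\Xi$ of rank at most $r$. Denoting the rows of $\Xi$ by $h_i^T$, we have

$$W=\sum u_ih_i^T,\qquad\sum h_ih_i^T\le I,\qquad\sum|h_i|^2\le r.$$

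We discard the indices with $h_i=0$.

The expectation of a convex function of a centered Gaussian vector increases with the covariance. Hence

$$\mathbb E\|Wg\|_*^2\le\mathbb E\Big\|\sum g_iu_i\Big\|_*^2\le\tau\nu.$$

For the same reason, if $Y$ has columns $y_j$, then

$$\sum\|Yh_i\|^2\le\sigma\,\mathbb E\Big\|\sum g_iYh_i\Big\|^2\le\sigma\,\mathbb E\|Yg\|^2.$$

Since $\sum\langle w_j,y_j\rangle=\sum\langle u_i,Yh_i\rangle$, the Cauchy–Schwarz inequality gives (4.3).

It remains to obtain the factor $\vartheta_r$. The Hermite expansion of $|\cdot|$ contains only even terms. Therefore jointly Gaussian standard variables $g',g''$ with correlation $\rho$ satisfy

$$\mathbb E|g'g''|\le\frac2\pi+\Big(1-\frac2\pi\Big)\rho^2.$$

Put $a_i=\|u_i\|_*$. From $\|Wg\|_*\le\sum a_i|\langle h_i,g\rangle|$ we get

$$\mathbb E\|Wg\|_*^2\le\frac2\pi\Big(\sum a_i|h_i|\Big)^2+\Big(1-\frac2\pi\Big)\sum_{i,l}\frac{a_i}{|h_i|}\frac{a_l}{|h_l|}\langle h_i,h_l\rangle^2 .$$

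The first square is at most $r\nu$. By the inequality between the geometric and arithmetic means, the double sum is at most

$$\sum_i\frac{a_i^2}{|h_i|^2}\sum_l\langle h_i,h_l\rangle^2\le\sum a_i^2\le\nu.$$

This proves (4.2). Q.E.D.

**5. Proof of Theorem 1.** We assume that (Z) fails and show that (J$_\kappa$) fails. The first step is to reduce (Z) to an almost everywhere inequality. The second produces $n$ variations on which every quadratic minorant of the accessory cost has nonpositive sum. A Gaussian combination of these variations then gives a selection with a conjugate point.

LEMMA 3. *Suppose that $Q$ is symmetric and Lipschitz, and that for some $\varepsilon>0$ and almost every $t$ one has $R(Q,M)(t)\ge\varepsilon I$ for all $M\in\mathcal M(t)$. Then (Z) holds.*

PROOF. Put $G(t,M)=(I,-Q(t))M(I,-Q(t))^T$. Choose $\Lambda$ so that $|\dot Q|\le\Lambda$ a.e. and $G+\varepsilon I\le\Lambda I$ on the graph of $\mathcal M$.

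Let $\delta>0$. By Lusin's theorem there is a compact set $\Sigma$, whose complement has measure less than $\delta$, on which $\dot Q$ is continuous and the assumed inequality holds. Extend $\dot Q|_\Sigma$ to a continuous symmetric function $S$ with $|S|\le\Lambda$. By upper semicontinuity there is a relatively open set $O\supset\Sigma$ on which $S(t)>G(t,M)+\frac\varepsilon2I$ for all $M\in\mathcal M(t)$.

Take a continuous $\chi:[a,b]\to[0,1]$ equal to $1$ on $\Sigma$ and to $0$ outside $O$, and put

$$Q_1(t)=Q(a)+\int_a^t\big(\chi S+(1-\chi)\Lambda I\big).$$

Then $Q_1$ is $C^1$, $\dot Q_1\ge G+\frac\varepsilon2I$ on the whole graph of $\mathcal M$, and $|Q_1-Q|\le2\Lambda\delta$. For small $\delta$ the function $Q_1$ satisfies (Z). Q.E.D.

Fix $\eta\in(0,1)$. Let $\|\cdot\|_t$ and $\|\cdot\|_{*,t}$ be the norms attached to $\mathcal K(t)+\eta I$. In terms of those attached to $\mathcal K(t)$,

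$$\|y\|_t^2=\|y\|^2+\eta|y|^2,\qquad\|w\|_{*,t}^2=\min_u\{\|u\|_*^2+\eta^{-1}|w-u|^2\}.$$

The Euclidean norm has both constants equal to $1$, so this regularization increases neither $\tau$ nor $\sigma$. The minimax theorem gives

$$\|w\|_{*,t}^2=\sup_y\{2\langle w,y\rangle-\|y\|_t^2\}=\min_{K\in\mathcal K(t)}(K+\eta I)^{-1}[w]. \tag{5.1}$$

Choose $m>0$ such that $m|w|^2\le\|w\|_{*,t}^2$ for all $t$ and $w$. Let $\mathcal D$ be the set of measurable symmetric functions $D$ such that, for almost all $t$,

$$\eta m|w|^2\le D(t)[w]\le\|w\|_{*,t}^2\qquad\text{for all }w.$$

This set is nonempty, convex and weak\* compact in $L^\infty$.

LEMMA 4. *If (Z) fails, there are $\omega_1,\dots,\omega_n\in V$ such that $\sum_j\int|x_j|^2=1$ and*

$$\sum_{j=1}^nF_D(\omega_j)\le0\qquad\text{for every }D\in\mathcal D.$$

PROOF. For $D\in\mathcal D$ put

$$\lambda(D)=\inf\Big\{F_D(\omega):\omega\in V,\ \int|x|^2=1\Big\},$$

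with $\inf\emptyset=+\infty$. Suppose $\lambda(D)>0$. Then $M_0+C^TD^{-1}C$ is disconjugate by Lemma 2. By (5.1), for almost all $t$ it dominates every element of $\mathcal M(t)$. Lemmas 1 and 3 now give (Z), contrary to assumption. Thus $\lambda\le0$ on $\mathcal D$.

There are positive constants $c_1,c_2$, independent of $D\in\mathcal D$, such that

$$F_D(\omega)\ge c_1\int|\omega|^2-c_2\int|x|^2. \tag{5.2}$$

The map $\omega\mapsto x$ is compact. So $F_D$ is the sum of $\int(|v|^2+D[w])$, which is the square of an equivalent Hilbert norm, and a weakly sequentially continuous form. It follows that $\lambda(D)$ is finite and attained. As an infimum of weak\* continuous functions, $\lambda$ attains its maximum $\lambda_*\le0$ at some $D_*\in\mathcal D$.

Let $\mathcal N$ be the null space of the nonnegative form $F_{D_*}-\lambda_*\int|x|^2$ on $V$. We show that $\dim\mathcal N\le n$. The space $V$ is the kernel of the linear map $\omega\mapsto x(b)$, so each $\omega\in\mathcal N$ has a Lagrange multiplier in $\mathbf R^n$. Using it as the terminal value of an arc $p$ and integrating by parts, we obtain

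$$-\dot p=\beta_0^Tp+(\alpha_0+\lambda_*I)x+C_1^Tw,\qquad v=\gamma_0^{1/2}p,\qquad D_*w=C_1x+C_2p.$$

Thus $(x,p)$ solves a fixed linear system with $x(a)=0$, and $\omega$ is a linear function of $p(a)$. This proves the bound on the dimension.

Next fix $D\in\mathcal D$. For $s\in(0,1)$ let $\omega_s$ attain $\lambda(D_*+s(D-D_*))$. Then

$$F_{D_*}(\omega_s)+s\int(D-D_*)[w_s]\le\lambda_*\le F_{D_*}(\omega_s).$$

Hence $\int(D-D_*)[w_s]\le0$. The $\omega_s$ are bounded by (5.2), so $F_{D_*}(\omega_s)\to\lambda_*$ as $s\to0$. A weak limit $\omega$ along a subsequence has $\int|x|^2=1$ and, by lower semicontinuity, $F_{D_*}(\omega)=\lambda_*$. The Hilbert norms therefore converge, and the convergence is strong. We have found an element of the compact set

$$\mathcal N_1=\Big\{\omega\in\mathcal N:\int|x|^2=1\Big\}$$

with $\int(D-D_*)[w]\le0$.

The last integral is affine in $D$ and linear in $\omega\otimes\omega$. Apply the minimax theorem to $\mathcal D$ and the finite-dimensional compact set $\operatorname{co}\{\omega\otimes\omega:\omega\in\mathcal N_1\}$. We obtain one tensor for which the inequality holds for every $D$. It is positive semidefinite of rank at most $n$, so it can be written as $\sum_{j=1}^n\omega_j\otimes\omega_j$ with $\omega_j\in\mathcal N$. Then $\sum\int|x_j|^2=1$ and

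$$\sum F_D(\omega_j)\le\sum F_{D_*}(\omega_j)=\lambda_*\le0.\qquad\text{Q.E.D.}$$

We now finish the proof of the theorem. Let $\nu(t)$ be the maximum (4.1) for the vectors $w_j(t)$ and the norm $\|\cdot\|_{*,t}$, and let $D'(t)$ be a measurable maximizer. Since $(1-\eta)D'+\eta mI\in\mathcal D$, Lemma 4 gives

$$\sum_jq(\omega_j)+(1-\eta)\int\nu\le0. \tag{5.3}$$

Put $\kappa_\eta=\kappa/(1-\eta)$ and $\omega_g=\sum g_j\omega_j$. Then $x_g\not\equiv0$ almost surely. The expectation of any quadratic form at $\omega_g$ is the sum of its values at the $\omega_j$.

Assume (i) or (ii). The vectors $w_j(t)$ span a space of dimension at most $\min(n,d)$. By (4.2) and (5.3),

$$\mathbb E\Big[q(\omega_g)+\kappa_\eta^{-1}\int\|w_g\|_{*,t}^2\,dt\Big]\le0.$$

Fix a value of $g$ for which the bracket is nonpositive and $x_g\not\equiv0$. Choose a measurable $K_\eta(t)\in\mathcal K(t)$ attaining the minimum (5.1) at $w_g(t)$. By Lemma 2, the function

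$$M_\eta=M_0+\kappa_\eta C^T(K_\eta+\eta I)C \tag{5.4}$$

is not disconjugate.

Assume (iii). By (4.3),

$$(1-\eta)\nu-2\sum_j\langle w_j,C_1x_j\rangle\ge-\kappa_\eta\,\mathbb E\|C_1x_g\|_t^2.$$

Together with (5.3), this yields a value of $g$ with $x_g\not\equiv0$ and

$$\int\big(|v_g|^2-\alpha_0[x_g]-\kappa_\eta\|C_1x_g\|_t^2\big)\,dt\le0. \tag{5.5}$$

Choose a measurable $K_\eta(t)\in\mathcal K(t)$ maximizing $K[C_1x_g]$, and put $D^{-1}=\kappa_\eta(K_\eta+\eta I)$. Since $C_2=0$, we may replace $w_g$ by $D^{-1}C_1x_g$ without changing $x_g$. The left side of (5.5) is then the value of $F_D$. Again (5.4) is not disconjugate.

Finally let $\eta\to0$. The measurable selections of $\mathcal K$ form a weak\* sequentially compact set. Along a subsequence, therefore, $M_\eta\to M_0+\kappa C^TKC$ weak\* for some selection $K$. By Lemma 1(b) the limit is not disconjugate, and (J$_\kappa$) fails. Q.E.D.

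**6. Proof of Theorem 2.** Both constructions use the same mechanism. During part of the interval a vector $\xi$ in the state is held fixed while the coefficients rotate. A single variation then sees only the spherical average of a squared norm. A common Riccati solution, being quadratic, can be tested on a different frame at each instant.

For $d=1$ we have $\tau=\sigma=1$, so we may assume $d\ge2$. We need two observations.

First, any finite family in $\mathbf R^d$, after zeros are appended if necessary, can be written as $(Th_j)$, where $T$ is a $d\times d$ matrix and

$$\sum_jh_jh_j^T=I. \tag{6.1}$$

This follows from the polar decomposition. The vector $\sum g_jh_j$ is standard Gaussian. So for any norm, $d^{-1}\mathbb E\|\sum g_jTh_j\|^2$ is the mean of $\|T\xi\|^2$ over the unit sphere.

Second, let $F$ be continuous on the unit sphere and let $\varpi$ be a continuous probability density on $[1,2]$. There are smooth maps $U:[0,3]\to SO(d)$ for which

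$$\int_1^2\varpi(t)F(U(t)\xi)\,dt$$

is as close as we please to the mean of $F$, uniformly in the unit vector $\xi$. Indeed, the Haar integral of $F(U\xi)$ equals this mean, and its Riemann sums converge uniformly in $\xi$. This gives a step function $U$. Since $SO(d)$ is connected, the jumps can be smoothed on intervals of small total length.

In what follows $\chi$ is a smooth function, positive on $(1,2)$ and zero elsewhere. For a small $\rho>0$, let $\psi$ be a smooth function vanishing on $[1,2]$ with

$$\int_0^1\psi^2=\int_2^3\psi^2=1/\rho.$$

Define $\theta$ by $\theta(0)=0$, $\dot\theta=\rho\psi^2$ on $[0,2]$, and $\dot\theta=-\rho\psi^2$ on $[2,3]$. Then $\theta=1$ on $[1,2]$ and $\theta(3)=0$.

*Part (i).* Since $\kappa<\tau(\mathcal K)$, the two observations provide $T$, $(h_j)$, $U$ and a number $\mu$ such that

$$\mu_0:=\frac1d\sum_j\|Th_j\|_*^2<\mu,\qquad\int_1^2\|TU(t)\xi\|_*^2\,dt>\kappa\mu\quad\text{for }|\xi|=1. \tag{6.2}$$

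Normalize $\chi$ by $\int\chi=1$. With $e_i$ the coordinate vectors, fix $\rho$ so that

$$2\rho\sum_i\|e_i\|_*^2<d(\mu-\mu_0).$$

Take the state $x=(\xi,\zeta)\in\mathbf R^d\times\mathbf R^d$, with zero endpoints, and the control problem

$$\text{minimize }\int_0^3\Big(\phi^*(u)+\frac\chi2\big(\Lambda|\zeta|^2-\mu|\xi|^2\big)\Big)dt$$

subject to

$$\dot\xi=\psi u,\qquad\dot\zeta=\chi\,(u-TU\xi). \tag{6.3}$$

Its Hamiltonian is

$$H=\phi(\psi p_\xi+\chi p_\zeta)-\chi\langle p_\zeta,TU\xi\rangle+\frac\chi2\big(\mu|\xi|^2-\Lambda|\zeta|^2\big).$$

This has the form (2.4), with $\gamma_0=0$, $C_1=0$ and $C_2=(\psi I,\chi I)$.

We show that (J$_\kappa$) holds for large $\Lambda$. If it fails, some selection $K$ gives a solution of (2.2) with $x(0)=x(c)=0$ and $x\not\equiv0$ on $[0,c]$. Put $u=\kappa KC_2p$ on $[0,c]$, and continue $x$ and $u$ by zero. Then (6.3) holds, and $\xi$ has a constant value $\xi_0$ on $[1,2]$. The Cauchy–Schwarz inequality for $K$ gives $\|Ky\|_*^2\le K[y]$. Integrating (3.1) with $Q=0$, we therefore obtain

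$$\int_0^3\big(\kappa^{-1}\|u\|_*^2+\Lambda\chi|\zeta|^2\big)\,dt\le\mu|\xi_0|^2. \tag{6.4}$$

If $\xi_0=0$, then $u=0$ and $x\equiv0$. We may thus normalize so that $|\xi_0|=1$.

Suppose this happens for a sequence $\Lambda\to\infty$. Along a subsequence, $\xi_0\to\bar\xi$, $u\to\bar u$ weakly in $L^2$, and $\zeta$ converges uniformly. By (6.4) the limit of $\zeta$ vanishes on $[1,2]$, so (6.3) gives $\bar u=TU\bar\xi$ there. Lower semicontinuity in (6.4) now yields $\int_1^2\|TU\bar\xi\|_*^2\le\kappa\mu$, contrary to (6.2).

We next show that (Z) fails for every $\Lambda$. Put

$$W=\rho\psi I\ \text{ on }[0,1),\qquad W=TU\ \text{ on }[1,2],\qquad W=-\rho\psi I\ \text{ on }(2,3].$$

For each $h\in\mathbf R^d$, the arc $x=(\theta h,0)$ solves (6.3) with $u=Wh$. Suppose that $Q$ satisfies (Z), and define a symmetric $d\times d$ matrix function $S$ by $S(t)[h]=Q(t)[x(t)]$. Maximizing over $K$ in (Z) gives

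$$\dot S[h]\ge\alpha_0[x]+\|C_2Qx\|^2+2\langle C_2Qx,Wh\rangle\ge\mu\chi|h|^2-\|Wh\|_*^2 .$$

At each time this holds for all $h$. On $[1,2]$ sum it over $h=U(t)^Th_j$, and elsewhere sum it over $h=e_i$. By (6.1), the left side sums to $\operatorname{tr}\dot S$ in both cases. Since $S(0)=S(3)=0$,

$$0=\int_0^3\operatorname{tr}\dot S\ge d(\mu-\mu_0)-2\rho\sum_i\|e_i\|_*^2>0,$$

a contradiction.

*Part (ii).* Normalize $\chi$ by $\int\chi^2=1$. Since $\kappa<\sigma(\mathcal K)$, we can choose $T$, $(h_j)$, $U$ and $\mu$ with

$$\mu_0:=\frac1d\sum_j\|Th_j\|^2>\mu,\qquad\kappa\int\chi^2\|TU\xi\|^2\,dt<\mu\quad\text{for }|\xi|=1. \tag{6.5}$$

The inequalities are strict, so we may take $T$ invertible. Fix $\rho$ with $2\rho<\mu_0-\mu$, and for $x\in\mathbf R^d$ put

$$H=\tfrac12\psi^2|p|^2-\tfrac12\mu\chi^2|x|^2+\phi(\chi TUx).$$

To verify (J$_\kappa$), take any selection $K$ and a solution with $x(0)=x(c)=0$, continued by zero. The arc $x$ has a constant value $\xi$ on $[1,2]$, and (3.1) gives

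$$0\ge\int_0^c\psi^2|p|^2+\mu|\xi|^2-\kappa\int\chi^2\|TU\xi\|^2.$$

By (6.5) we have $\xi=0$ and $\psi p=0$. Hence $x\equiv0$.

If $Q$ satisfied (Z), then for $S=\theta^2Q$ completion of the square would give

$$\dot S[h]\ge\chi^2\big(\|TUh\|^2-\mu|h|^2\big)-\rho^2\psi^2|h|^2 .$$

Summing over $h=U(t)^Th_j$ and integrating, we find $0\ge d(\mu_0-\mu-2\rho)>0$. So (Z) fails.

*The strengthened Legendre condition.* Add $\frac\varepsilon2|p|^2$ to either Hamiltonian. This decreases $R(Q,M)$, so (Z) still fails. For small $\varepsilon>0$ condition (J$_\kappa$) persists. Otherwise a weak\* limit, as $\varepsilon\to0$, of selections having conjugate points would contradict Lemma 1(b).

*Minimality.* Suppose $2\phi\le\|\cdot\|^2$. Then $2H(t,z)\le\max_{M\in\mathcal M(t)}M[z]$. Also $H(t,0,p)\ge0=H(t,0,0)$, so $J(0)=0$. For any arc $x$ with zero endpoints, the minimax theorem gives

$$2L(t,x,\dot x)\ge\min_{M\in\mathcal M(t)}\sup_p\{2\langle p,\dot x\rangle-M[(x,p)]\}.$$

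Choose a measurable minimizer $M(t)$. It is disconjugate, since (J$_\kappa$) implies (J$_1$). Take $Q,\varepsilon$ from Lemma 1 and put $p=-Qx$. We obtain

$$2L(t,x,\dot x)\ge-\frac d{dt}Q[x]+\varepsilon|x|^2 .$$

Thus $J(x)>0$ unless $x\equiv0$. Q.E.D.

REMARK. In the last argument $Q$ depends on the competing arc. Theorem 2 shows that this dependence cannot in general be removed. By Proposition 1, none of the transformations considered there makes these Hamiltonians strongly concave in the state.

**7. Examples.** We estimate the constants for three control costs and then prove the Corollary. The $\ell_s$ norm is denoted by $|\cdot|_s$.

EXAMPLE 1. Let $\phi^*(u)=\frac12|u|^2$ on a nonempty convex polyhedron and $+\infty$ elsewhere. Then $\nabla\phi$ is the projection onto the polyhedron. Near any point it is, up to translations, the projection onto a polyhedral cone $\mathcal C$, the critical cone [5, §2E]. Its Jacobians there are orthogonal projections onto spans of faces of $\mathcal C$. The projection onto the span of $\mathcal C$ itself occurs on the open set $\operatorname{ri}\mathcal C+\mathcal C^\perp$.

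Hence $\mathcal K$ has a greatest element and $\tau(\mathcal K)=1$. For the problems (2.3) with this cost, (Z) is equivalent to (J$_1$) in every dimension.

EXAMPLE 2. Let $\phi^*(u)=\frac12|u|_s^2$ with $1<s<2$. Then $\phi(y)=\frac12|y|_{s'}^2$, where $s'=s/(s-1)$. For $|y|_{s'}=1$,

$$\nabla^2\phi(y)[h]\le(s'-1)\sum|y_i|^{s'-2}h_i^2\le(s'-1)|h|_{s'}^2,\qquad\nabla^2\phi(y)[y]=1.$$

By homogeneity, the norm attached to the generalized Hessian at $0$ satisfies

$$|h|_{s'}^2\le\|h\|^2\le(s'-1)|h|_{s'}^2.$$

Test the type inequality on the coordinate vectors, using $|g|_s\ge d^{1/s-1}|g|_1$. For an upper bound, compare with the Euclidean norm. This gives

$$\frac2\pi(s-1)\,d^{2/s-1}\le\tau(\mathcal K)\le\frac{d^{2/s-1}}{s-1}.$$

For this cost the gap grows like a power of the number of controls.

EXAMPLE 3. Let $d\ge2$. Let $\Delta$ be a smooth periodic function with values in $\operatorname{co}\{e_ie_i^T:1\le i\le d\}$ which equals each $e_ie_i^T$ on some interval. For $\eta,\delta>0$ put

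$$\phi(y)=\tfrac12\Delta(\delta\log|y|)[y]+\tfrac\eta2|y|^2,\qquad\phi(0)=0.$$

Uniformly in $y\ne0$,

$$\nabla^2\phi(y)=\Delta(\delta\log|y|)+\eta I+O(\delta).$$

Choose $\delta$ so that the error has norm at most $\eta/2$. Then $\phi$ is strongly convex with Lipschitz gradient. Its Hessian is invariant under a nontrivial dilation, so the generalized Hessian $\mathcal K$ at $0$ is the closed convex hull of all these matrices. Consequently $2\phi\le\|\cdot\|^2$, and

$$|y|_\infty^2\le\|y\|^2\le(1+2\eta d)|y|_\infty^2.$$

Since $\mathbb E|g|_1^2=d\vartheta_d$, testing on the coordinate vectors gives

$$\tau(\mathcal K)\ge\frac{\vartheta_d}{1+2\eta d},\qquad\sigma(\mathcal K)\ge\frac d{(1+2\eta d)\,\mathbb E\max_{i\le d}g_i^2}. \tag{7.1}$$

PROOF OF THE COROLLARY. If $\|\cdot\|^2$ is quadratic, then $\tau(\mathcal K)=1$. Conversely, suppose $\tau(\mathcal K)=1$. Given $w_1,w_2$, put $f(s)=\|w_1\cos s+w_2\sin s\|_*^2$, and let $\bar f$ be the mean of $f$. By rotation invariance,

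$$2\bar f=\mathbb E\|g_1w_1+g_2w_2\|_*^2\le f(s)+f(s+\pi/2)\qquad\text{for all }s.$$

Both sides have the same mean, so equality holds for all $s$. The values $s=0$ and $s=\pi/4$ give the parallelogram law, and $\|\cdot\|^2$ is quadratic. Now (a) follows from Theorems 1(i) and 2(i).

Assertion (b) follows from Theorems 1(ii) and 2(i), with $\eta\to0$ in (7.1).

For (c), the case $n=1$ is Theorem 1(ii), since $\vartheta_1=1$. For $n=d\ge2$ we have $\mathbb E\max_i g_i^2<d$. So (7.1) gives $\sigma(\mathcal K)>1$ for small $\eta$, and Theorem 2(ii) applies with $\kappa=1$. Q.E.D.

REMARK. The best factor depending only on the state dimension is not determined here. For even $n$, Theorem 1 and Example 3 place it between $\vartheta_{n/2}$ and $\vartheta_n$, so its order of growth is linear.
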